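# Obstruction Dimension Determines the Query Exponent of Sperner-Type Lemmas

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discrete fixed point theorems, such as Sperner's lemma and the zero point theorem of Chen and Deng, assert that every labelling of a grid breaks some local rule. We determine the query exponent of finding a violation for every fixed rule that lists the permitted sets of labels on each face of a finite cubical domain.

Let $k$ be the least dimension in which the rule has a topological obstruction. On the grid of mesh $1/n$, the deterministic and randomized query complexities are both $\Theta(n^{k-1})$ for $k\ge4$. They are within a factor $O(\log^k n)$ of $n^{k-1}$ for $k=2,3$, and are $\Theta(\log n)$ for $k=1$. The domain need not be convex, and the obstruction need not be a degree.

For fixed $N\ge k\ge2$, the same bounds follow for finding $k+1$ colors in an $N$-dimensional Sperner coloring, and for finding an approximate zero of an odd Lipschitz map from the $N$-sphere to $\mathbb R^k$.

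**Keywords:** Fixed point theorem, Sperner's lemma, Borsuk–Ulam theorem, Randomized query complexity, Obstruction theory

## 1. INTRODUCTION

Many existence theorems in economics and combinatorics have topological proofs. Their discrete forms share a pattern. The points of a fine grid receive labels, a local rule says which labels may be adjacent and which may appear on the boundary, and topology shows that the rule fails somewhere. The algorithmic question is how many labels must be read to locate a failure.

For Brouwer's theorem on a $d$-dimensional grid of side $n$, with $d\ge2$ fixed, the answer is known. Following Hirsch, Papadimitriou and Vavasis [13], Chen and Deng [3] proved the deterministic bound $\Theta(n^{d-1})$. Chen and Teng [4] extended the lower bound to randomized algorithms. Friedl, Ivanyos, Santha and Verhoeven [8] gave a divide-and-conquer algorithm for Sperner's lemma on pseudomanifolds. Deng, Qi, Saberi and Zhang [6] obtained matching deterministic bounds for Sperner's and Tucker's lemmas.

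Much less is known when the domain has more dimensions than the existence proof needs. Gao, Roghani, Rubinstein and Saberi [9] considered finding just three colors in an $N$-dimensional Sperner coloring. Their lower bound is $n^{\Omega(1/N)}$, up to logarithms, against an upper bound of $O(n)$. This leaves open whether spare dimensions reduce the exponent.

Chen and Deng close their paper by observing that different fixed point theorems describe different classes of functions and domains. They attribute their algorithm to an existence condition that survives division of the domain, and they suggest the study of non-convex regions. We take up this programme for all finite labelling rules at once. Each rule has an *obstruction dimension* $k$, the least dimension of a skeleton on which it cannot be obeyed continuously. For finite $k\ge1$, we prove that the query exponent is exactly $k-1$, with or without randomization. Our bounds match up to constant factors except when $k=2,3$, where they differ by logarithmic factors.

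The upper bound is a short adaptation of the method of [3]. The work is in the lower bound. The instances of [3, 4, 13] hide one point at the end of a path. In an $N$-dimensional domain, the solutions form a complex of dimension $N-k$ whose pieces meet one another, and all of it must be hidden. Hiding the pieces one after another multiplies the required resolutions and loses the exponent.

For $k\ge3$ we use no paths. We build the input one skeleton at a time, at all scales together. At each stage we cancel the obstruction by randomly rounding a real cochain. The distribution of the result has many descriptions, and a typical one consults the previous stage sparingly. The algorithm cannot tell which description is in use, so the stages can be removed one at a time at small cost.

Several ingredients come from earlier work. Rounding real cochains to keep obstruction theory bounded is used by Chambers, Dotterrer, Manin and Weinberger [2]. Averaging over projections to a skeleton goes back to Federer and Fleming [7]. Our comparisons of two inputs follow Aaronson's relational adversary [1]. For $k=2$ we use the unpredictable paths of Häggström and Mossel [10]; multiscale paths were also used for local search by Sun and Yao [16].

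Section 2 states the results. Section 3 gives the algorithm and Section 4 the lower bound. Section 5 treats Sperner colorings and continuous problems, and Section 6 lists what remains open.

## 2. DEFINITIONS

We write $|\cdot|$ for the maximum norm. Constants, denoted by $C$ or hidden in asymptotic notation, may depend on the dimension and the rule, but not on $n$.

**Definition 1.** A *unit cube* in $\mathbb R^N$ is a product of $N$ sides, each of the form $\{a\}$ or $[a,a+1]$ with $a\in\mathbb Z$. A *domain* $X$ is a nonempty finite union of unit cubes. Its *faces* are the unit cubes it contains, and $X^{(j)}$ is the union of the faces of dimension at most $j$. Its *grid* is $X_n=X\cap\frac1n\mathbb Z^N$. A *cell* is a subset of $X$ of the form $c/n$, where $c$ is a unit cube.

Every compact polyhedron is homeomorphic to a domain.

**Definition 2.** A *rule* on $X$ consists of a finite nonempty label set $\Lambda$ and, for each face $\sigma$, a family $Y_\sigma$ of subsets of $\Lambda$. Each family is closed under taking subsets, and $Y_{\sigma'}\subset Y_\sigma$ whenever $\sigma'\subset\sigma$. Under a labelling $X_n\to\Lambda$, a cell is *violated* if the set of labels at its vertices is not in $Y_\sigma$, where $\sigma$ is the smallest face containing the cell.

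The problem **VC** is to find a violated cell, given query access to an arbitrary labelling. Let $Q(n)$ be its deterministic query complexity. Let $RQ(n)$ be the least worst-case expected number of queries of a randomized algorithm that is always correct. An answer can be checked with $2^N$ queries, so allowing error $1/3$ changes none of our bounds.

The next notion is standard in combinatorial topology; see [11].

**Definition 3.** Let $|Y_\sigma|\subset\mathbb R^\Lambda$ be the set of probability vectors whose support belongs to $Y_\sigma$. A continuous map $F:X^{(j)}\to\mathbb R^\Lambda$ is *carried* if $F(\sigma)\subset|Y_\sigma|$ for every face $\sigma\subset X^{(j)}$. The *obstruction dimension* is the least $j$ for which no carried map exists. It is $\infty$ if there is no such $j$.

For example, take $X=[0,1]^d$ and $\Lambda=\{0,\pm e^1,\dots,\pm e^d\}$. Forbid the label $0$, opposite pairs, and vectors pointing out of $X$. For the bounded direction-preserving functions of [3], the violated cells are those containing a zero. The obstruction dimension is $d$.

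Put
$$b_1(n)=\log n,\qquad b_k(n)=\frac{n^{k-1}}{\log^k n}\quad(k=2,3),\qquad b_k(n)=n^{k-1}\quad(k\ge4).$$

**Theorem 1.** *Fix a rule with obstruction dimension $k$. If $k=\infty$, then for all large $n$ some labelling has no violated cell. Otherwise every labelling has one. If $k=0$, no query is needed. If $1\le k<\infty$, then*
$$\Omega(b_k(n))\le RQ(n)\le Q(n)\le O(n^{k-1}+\log n).$$

All our lower bounds come from one problem.

**Definition 4.** Let $1\le k\le N$. An input of size $n$ to the *sign change problem* $\mathbf{SC}^{N,k}$ is a function $g:\{0,\dots,n\}^N\to\{0,1\}^N$ with $g_i(x)=0$ when $x_i=0$ and $g_i(x)=1$ when $x_i=n$. A solution is a unit cube on whose vertices at least $k$ of the functions $g_i$ are nonconstant.

**Theorem 2.** *For fixed $1\le k\le N$, every randomized algorithm for $\mathbf{SC}^{N,k}$ needs $\Omega(b_k(n))$ expected queries on some input.*

The case $N=k$ is a form of the Brouwer problem, for which [4] gives the bound without logarithmic loss. Theorem 1 needs every $N\ge k$.

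## 3. AN ALGORITHM FOR VC

### 3.1 Labellings and Carried Maps

**Lemma 1.** *(a) If some labelling has no violated cell in $X^{(j)}$, then there is a carried map on $X^{(j)}$.*

*(b) Let $F$ be a carried map on $X^{(j)}$, and let $\operatorname{lab}(x)$ be the index of a largest coordinate of $F(x)$. There is $\eta>0$ such that $\operatorname{lab}(x)$ belongs to the support of $F(x')$ whenever $|x-x'|\le\eta$.*

*Proof.* For (a), regard labels as basis vectors of $\mathbb R^\Lambda$ and interpolate multilinearly on each cell. For (b), a largest coordinate is at least $1/|\Lambda|$, and $F$ is uniformly continuous. □

Lemma 1 proves the two existence statements in Theorem 1. If $k=0$, some vertex of $X$ permits no label and is always violated.

### 3.2 The Recursive Algorithm

Let $1\le k<\infty$. Consider a $k$-dimensional box of cells inside a $k$-face. Call it *blocked* if every labelling of the box that agrees with the input on its boundary has a violated cell.

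First query all grid points of $X^{(k-1)}$. If no violated cell appears there, some $k$-face is blocked. Otherwise we could relabel the interiors of the $k$-faces independently and remove every violation from $X^{(k)}$, contrary to Lemma 1(a).

Given a blocked box, cut it as evenly as possible along a grid hyperplane and query the cut. One of the halves is blocked, since valid labellings of both halves would combine. This half can be identified by exhaustive search with no further queries. Continue with it, cycling through the $k$ directions. When a single cell remains, it or one of its faces is violated.

The number of queries is
$$O\Big(\sum_{r=0}^{\lceil\log_2 n\rceil}(n/2^r+2)^{k-1}\Big)=O(n^{k-1}+\log n).$$

The algorithm also solves $\mathbf{SC}^{N,k}$. Take $X=[0,1]^N$ and $\Lambda=\{0,1\}^N$, and let $Y_\sigma$ consist of the sets contained in a face of $\sigma$ of dimension less than $k$. A carried map on a $k$-face $\sigma$ would give a face-preserving map $\sigma\to\partial\sigma$, which Brouwer's theorem excludes.

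## 4. A LOWER BOUND FOR VC

We first reduce Theorem 1 to Theorem 2, and then prove Theorem 2. An input of size $n_0\le n$ extends to one of size $n$ by truncating coordinates at $n_0$. It therefore suffices to prove Theorem 2 for sizes of the form $C2^L$. In each case we give a distribution of inputs and bound the expected cost of deterministic algorithms.

### 4.1 From Sign Changes to Arbitrary Rules

Let $g$ be an input of size $m$. Set $\Phi(x/m)=g(x)$ and interpolate multilinearly on cells. The resulting map sends every face of $[0,1]^N$ into itself. It therefore extends to $\mathbb R^N$ so as to commute with the reflections in the hyperplanes $x_i\in\mathbb Z$. The extension has two properties.

**(A₁)** The map $\Phi$ is $Nm$-Lipschitz and sends every unit cube into itself. One value costs at most $2^N$ queries to $g$.

**(A₂)** Any $x$ for which $\Phi(x)$ has at least $k$ non-integer coordinates yields a solution for $g$.

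Now let a rule on $X\subset\mathbb R^N$ have obstruction dimension $1\le k<\infty$. Apply Lemma 1(b) to a carried map $F$ on $X^{(k-1)}$, and take $m=\lfloor\eta n/N\rfloor$. Give $x\in X_n$ the label $\operatorname{lab}(\Phi(x))$ if $\Phi(x)\in X^{(k-1)}$, and a fixed label otherwise.

Suppose that $\Phi$ sends all vertices of a cell in $\sigma$ into $X^{(k-1)}$. Their images lie in $\sigma$ and within $\eta$ of each other. Their labels then lie in the support of one point of $|Y_\sigma|$, so the cell is not violated. Hence every violated cell has a vertex to which (A₂) applies, and Theorem 1 follows from Theorem 2.

### 4.2 The Cases $k=1$ and $k=2$

For $k=1$, choose $t$ uniformly from $\{0,\dots,n-1\}$ and put $g_i(x)=\mathbf 1[x_i>t]$. A unit cube is a solution for at most $N$ values of $t$. An algorithm thus finishes within $q$ queries with probability at most $N2^{Nq}/n$, which gives the bound.

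For $k=2$, let $S=2^L\ge4$. Say that $s\in\mathbb R^N$ has a *tie above $u$* if $s_i,s_l>u$ and $|s_i-s_l|<2$ for some $i\ne l$.

**Lemma 2.** *There are functions $f_1,\dots,f_N:\mathbb R^N\to\mathbb R$, with Lipschitz constant independent of $S$, such that:*

*(a) $f_i(s)<0$ if $s_i\le0$, and $f_i(s)>0$ if $s_i\ge S$.*

*(b) If two of the numbers $|f_i(s)|$ are less than $1/2$, then $s$ has a tie above $S-2$.*

*(c) Let $u\ge0$. Among vectors $s$ with no tie above $u$, the signs of all $f_i(s)$ are determined by the numbers $\min(s_l,u+3)$.*

*Proof.* Define
$$\mu_s(v)=\sum_l\max\{-1,\min\{1,v-s_l\}\},$$
$$\theta(s)=\max\Big\{\mu_s(1),\ \max_{i\ne l}\big[\mu_s(\min\{s_i+1,s_l+1,S-1\})-2N(|s_i-s_l|-1)_+\big]\Big\},$$
and $f_i(s)=\mu_s(s_i)-\theta(s)$. The function $\mu_s$ is nondecreasing, takes values in $[-N,N]$, and satisfies
$$|\mu_s(v)-\mu_s(s_i)|\ge\min\{|v-s_i|,1\}.$$
Part (a) follows from $\mu_s(1)\le\theta(s)\le\mu_s(S-1)$.

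For (b), let the two indices satisfy $s_i\le s_l$. Then $\mu_s(s_l)-\mu_s(s_i)<1$, so $s_l-s_i<1$. If $s_i\le S-2$, then $\theta(s)\ge\mu_s(s_i+1)$ and $f_i(s)\le-1$, a contradiction.

For (c), pairs with $|s_i-s_l|\ge2$ contribute at most $-N$ to the maximum and can be ignored. Every other pair has its smaller member at most $u$. The truncated vector determines these pairs and determines $\mu_s$ on $(-\infty,u+2]$. It therefore determines $\theta(s)$, and also $f_i(s)$ when $s_i\le u+2$. If $s_i>u+2$, then $f_i(s)\ge1$, because $\theta(s)\le\mu_s(u+1)$. □

For each $i$ and each dyadic interval $I\subset[0,2S]$ of length between $1$ and $S$, choose $U_{i,I}$ independently and uniformly in $[0,1]$. Let $\gamma_i(0)=0$, and let the slope of $\gamma_i$ at $v\in[0,2S]$ be
$$1+\frac1{L+1}\sum_{I\ni v}U_{i,I}\ \in[1,2].$$
For a large constant integer $C_0$, put $n=2C_0S$ and
$$s_i(x)=\gamma_i^{-1}(x_i/C_0),\qquad g_i(x)=\mathbf 1[f_i(s(x))>0].$$
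By Lemma 2, $g$ is a valid input, and $s(x)$ has a tie above $S-2$ at every vertex $x$ of a solution. We may assume that the algorithm queries a vertex of its output.

Choose $a$ uniformly from $\{3,\dots,S\}$. Obtain $\tilde\gamma$ from $\gamma$ by resampling all $U_{i,I}$ with $I\subset[a,2S]$. The two paths are exchangeable and agree on $[0,a]$, and each of them is independent of $a$. Call $x$ *tied for $\gamma$* if $s(x)$ has a tie above $a-3$, and similarly for $\tilde\gamma$.

By Lemma 2(c), the two runs make the same queries up to and including the first one that is tied for either path. By symmetry, with probability at least $1/2$ the run on $\tilde\gamma$ queries a point tied for $\gamma$.

Fix $\tilde\gamma$, $x$, $a$ and a pair $i\ne l$, and put $r=\tilde s_l(x)-a$. If $r\le-3$, this pair cannot be tied. Suppose $r\ge8$, and condition on $\gamma_l$. The point $v=s_l(x)$ satisfies $v-a\ge r/2$, and a tie requires $|\gamma_i(v)-x_i/C_0|<4$. The interval $[a,v]$ contains a dyadic interval $I$ of length at least $r/8$. The variable $U_{i,I}$ is independent of everything fixed so far, and its coefficient in $\gamma_i(v)$ is at least $r/(8(L+1))$. So the tie has probability $O(L/r)$.

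Averaging over $a$ and summing over pairs, $x$ is tied for $\gamma$ with probability $O(L^2/S)$, conditionally on $\tilde\gamma$. The expected number of queries is therefore $\Omega(S/L^2)$.

### 4.3 A Tower of Grids and Its Contractions

From now on $k\ge3$ and $m=2^L$. For $0\le h\le L$, let $K_h$ be the subdivision of $[0,m]^N$ into cubes of side $2^h$, together with their faces.

**Definition 5.** The *tower* is the cell complex $W=[0,m]^N\times[0,L]$ with the following closed cells. For $c\in K_h$ there is a *horizontal* cell $c\times\{h\}$ and, if $h\ge1$, a *vertical* cell $c\times[h-1,h]$. Both have *base* $c$ and *height* $h$.

For a cell $e$ of height $h(e)$ and $p\ge\max\{h(e),1\}$, let $e^p$ be the vertical cell of height $p$ over the smallest cube of $K_p$ containing the base of $e$.

The bottom of a vertical cell is subdivided by $K_{h-1}$. Up to translation and rescaling of the base, the number of shapes of cells is bounded. We write $\|z\|$ for the sum of the absolute coefficients of a chain $z$. The *top* of $W$ is $[0,m]^N\times\{L\}$.

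**Lemma 3.** *There are integral linear operators $H_\omega$, indexed by a random string $\omega$ and raising the dimension of chains by one, such that:*

**(B₁)** *For every chain $z$, the chain $z-\partial H_\omega z-H_\omega\partial z$ lies in the top.*

**(B₂)** *For a $j$-cell $e$ of height $h$, we have $H_\omega e=\sum_{p>h}H_{\omega,p}e$. The chain $H_{\omega,p}e$ lies in $e^p$, has norm at most $C$, and is nonzero with probability at most $C2^{-j(p-h)}$.*

*Proof.* For each axis and each $p$, let $\omega$ choose left or right, independently and uniformly. On that axis, send the midpoint of every interval of $K_p$ to the chosen endpoint. One half of the interval is stretched over the whole interval, and the other half collapses. The product over all axes gives a chain map from $K_{p-1}$ to $K_p$.

Extend it to the slab $[0,m]^N\times[p-1,p]$ by the identity on the upper side and by zero on vertical cells. The extension $r_p$ is a chain map, because the subdivision of each cube of $K_p$ is sent to that cube.

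Put $D_p=0$ on the upper side. For every other cell $e$ of the slab, in order of dimension, choose an integral chain $D_pe$ in $e^p$ of least norm such that
$$\partial D_pe=e-r_pe-D_p\partial e.$$
The right side is a reduced cycle in the box $e^p$, so this is possible. The norms are bounded because the number of shapes is bounded. For vertical $e$ we have $D_pe=0$ by dimension.

Put $H_{\omega,p}e=D_pr_{p-1}\cdots r_{h+1}e$ if $e$ is horizontal of height $h<p$, and put $H_{\omega,p}e=0$ otherwise. On slab $p$ we then have $H_\omega=D_p+H_\omega r_p$, and (B₁) follows by downward induction on $p$. A horizontal $j$-cell survives each collapse with probability $2^{-j}$, which gives (B₂). □

Define the real operators
$$\bar H=\mathbb E_\omega H_\omega,\qquad \bar H_p=\mathbb E_\omega H_{\omega,p},\qquad G_\omega=(\bar H-H_\omega)\bar H.$$
Let $j\ge2$, and let $e$ be a $(j-1)$-cell of height $h$. Then $G_\omega e=\sum_{p>h}G_{\omega,p}e$, where
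$$G_{\omega,p}e=\sum_{h<a\le p}(\bar H_p-H_{\omega,p})\bar H_ae$$
lies in $e^p$. The cells of $\bar H_ae$ have height $a-1$ or $a$. So (B₂) and the triangle inequality give
$$\mathbb E\|G_{\omega,p}e\|\le C\sum_a2^{-(j-1)(a-h)}2^{-j(p-a)}\le C2^{-(j-1)(p-h)},\tag{1}$$
$$\big(\mathbb E\|G_{\omega,p}e\|^2\big)^{1/2}\le C\sum_a2^{-(j-1)(a-h)}2^{-j(p-a)/2}\le CL_j\,2^{-j(p-h)/2},\tag{2}$$
where $L_2=L$ and $L_j=1$ for $j\ge3$.

We next define the region to be hidden. Choose $t$ uniformly from $\{\frac12,\frac32,\dots,m-\frac12\}^N$.

**Definition 6.** A cell of $W$ is *singular* if, for at least $k$ indices $i$, the $i$th side of its base contains $t_i$. Let $A_t$ be the union of the singular cells.

The subcomplex $A_t$ contains the top. If $e$ lies in a singular cell $E$ and $p>h(e)$, then $e^p$ lies in the singular cell $E^p$. Hence every $H_\omega$ sends chains in $A_t$ to chains in $A_t$.

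If a cell $e$ of height $h$ meets $A_t$, then $k$ of the numbers $t_i$ are within $2^{h+1}$ of the corresponding sides of its base. Therefore
$$\Pr_t[e\cap A_t\ne\emptyset]\le C(2^h/m)^k.\tag{3}$$

### 4.4 Random Rounding of Cochains

For a face $\sigma$ of $[0,1]^N$, let $P_\sigma$ be its $(k-1)$-skeleton. It is $(k-2)$-connected, hence simply connected, and is homotopy equivalent to a possibly empty wedge of $(k-1)$-spheres. We use two classical facts. All groups $\pi_j(P_\sigma)$ are finitely generated [15]. For $k\ge4$, the group $\pi_k(P_\sigma)$ is finite, being a sum of copies of $\pi_k(S^{k-1})=\mathbb Z_2$ [12].

For a cell $e$ of $W$, let $\sigma(e)$ be the smallest face such that $m\,\sigma(e)$ contains the base of $e$. Then $\sigma(e^p)=\sigma(e)$, and $\sigma(e')\subset\sigma(e)$ when $e'\subset e$.

Fix $t$ and $j\ge2$. A *cochain* of degree $i$ assigns to each oriented $i$-cell $e$ an element of $\pi_j(P_{\sigma(e)})$. A *real cochain* takes values in these groups tensored with $\mathbb R$. Define
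$$(\delta x)(e)=x(\partial e),\qquad (xH_\omega)(e)=x(H_\omega e),$$
moving all values into $\pi_j(P_{\sigma(e)})$ along the inclusions. The real cochains $x\bar H$ and $xG_\omega$ are defined in the same way.

A cochain is *relative* if it vanishes on $A_t$. All these operators preserve relative cochains. By (B₁), every relative cocycle $x$ of positive degree satisfies
$$x=\delta(xH_\omega),\qquad\text{and, over }\mathbb R,\qquad x=\delta(x\bar H).\tag{4}$$

Write each coefficient group as the direct sum of its torsion subgroup and a group $\mathbb Z^r$. Taking the floor of each coordinate then turns a real cochain $v$ into a cochain $\lfloor v\rfloor$. Draw three relative cochains, with all entries outside $A_t$ independent:

- $\xi$ is real of degree $j-1$, and each coordinate has density $\cos^2(\pi z/2)$ on $[-1,1]$.
- $\lambda$ is real of degree $j-2$, and each coordinate is uniform on $[0,1)$.
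- $\tau$ has degree $j-1$, and each value is uniform on the torsion subgroup.

Given a relative cocycle $\kappa$ of degree $j+1$, put
$$u=\lfloor\kappa G_\omega+\xi+\delta\lambda\rfloor+\tau,\qquad y=\kappa H_\omega+\delta u.\tag{5}$$

**Lemma 4.** *(a) The cochain $y$ is relative, and $\delta y=\kappa$.*

*(b) If the values of $\kappa$ lie in a finite set independent of $m$, then so do the values of $y$.*

*(c) For fixed $t$ and $\kappa$, the distribution of $y$ does not depend on $\omega$.*

*Proof.* Part (a) follows from (4).

The real cochain $\kappa\bar H-\kappa H_\omega$ is a relative cocycle, so (4) gives
$$\delta(\kappa G_\omega)=\kappa\bar H-\kappa H_\omega.\tag{6}$$
Over $\mathbb R$ we thus have $y=\kappa\bar H+\delta(\xi-\rho)$, where $\rho$ is the fractional part discarded in (5). By (B₂), $\|\bar He\|\le C$ for every $j$-cell $e$. So $y$ is bounded over $\mathbb R$. The torsion subgroups are finite, and (b) follows.

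For (c), let $u'$ and $y'$ be defined using $\omega'$. By (4) there is a relative cochain $a$ with $\delta a=\kappa H_{\omega'}-\kappa H_\omega$. Hence
$$y'=\kappa H_\omega+\delta(a+u').$$
By (6), $\kappa G_{\omega'}+a-\kappa G_\omega$ is a real relative cocycle. Write it as $\delta\nu$ with $\nu$ relative. Put $b=\lfloor\lambda+\nu\rfloor$, and let $\lambda'$ be the fractional part of $\lambda+\nu$.

Adding a cochain commutes with the floor up to torsion. Therefore
$$a+u'=\lfloor\kappa G_\omega+\xi+\delta\lambda'\rfloor+\tau'+\delta b,$$
where $\tau'-\tau$ is a relative torsion cochain determined by $\lambda$. Translation preserves the uniform distributions on $\mathbb R/\mathbb Z$ and on finite groups. So $(\xi,\lambda',\tau')$ has the same distribution as $(\xi,\lambda,\tau)$. Since $\delta\delta b=0$, the claim follows. □

### 4.5 The Hard Input

We first define a reference map $\psi:W\to[0,1]^N$. For integer $h$, put $\psi_i(x,h)=\mathbf 1[x_i>t_i]$ when $x_i$ is a multiple of $2^h$. Interpolate linearly in $x_i$, and then linearly in $h$.

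This map sends every cell $e$ into $\sigma(e)$. Its $i$th coordinate is constantly $0$ or $1$ on $e$ unless the $i$th side of the base contains $t_i$. So it sends every nonsingular cell $e$ into $P_{\sigma(e)}$. Note also that every cell contained in a nonsingular cell is nonsingular.

We use the basic theorem of obstruction theory [5, Chapter 7]. Let $f$ map the $j$-skeleton of a cell complex to a simply connected space $P$, where $j\ge2$. The classes of $f|_{\partial e}$, over all $(j+1)$-cells $e$, form a cocycle $\kappa$ with values in $\pi_j(P)$. On each $j$-cell, $f$ can be altered by any prescribed element of $\pi_j(P)$ while keeping its boundary values. Altering it by a cochain $-y$ replaces $\kappa$ by $\kappa-\delta y$.

Identify cells of the same shape. For each shape, each face $\sigma$, and each boundary map that extends over the cell into $P_\sigma$, fix one such extension and call it the *default*. For a vertex this means fixing a point of $P_\sigma$. For $j$-cells with $j\ge2$, also fix one alteration of the default by each element of $\pi_j(P_\sigma)$. These choices do not depend on $m$ or $t$.

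For $j=0,\dots,N$ we construct a map $\phi_j:W^{(j)}\cup A_t\to[0,1]^N$, where $W^{(j)}$ is the $j$-skeleton, with three properties.

**(C₁)** It equals $\psi$ on $A_t$ and sends each nonsingular cell $e$ of its domain into $P_{\sigma(e)}$.

**(C₂)** On the boundary of each $(j+1)$-cell $e\not\subset A_t$, it is null-homotopic in $P_{\sigma(e)}$.

**(C₃)** Its restrictions to cells belong to a finite set of maps independent of $m$.

At stage $j$, extend the previous map by the default on every $j$-cell not in $A_t$. If $j\le k-2$, take this extension as $\phi_j$. Property (C₂) holds by connectivity.

If $j\ge k-1$, let $\kappa(e)$ be the obstruction class of this extension on each $(j+1)$-cell $e\not\subset A_t$, and put $\kappa=0$ on $A_t$. On a nonsingular cell of $A_t$, zero is the true obstruction class, because $\psi$ fills that cell. Applying the theorem above inside each $(j+2)$-cell not in $A_t$ shows that $\kappa$ is a relative cocycle.

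Draw $y$ by (5), with fresh $\omega,\xi,\lambda,\tau$, and alter the defaults by $-y$. This defines $\phi_j$. Lemma 4(a) gives (C₂). By induction, only boundedly many defaults and values of $\kappa$ occur, so Lemma 4(b) gives (C₃).

By (C₃), there is a constant integer $C_0$ such that $\phi_N$ varies by less than $1/2$ on any subset of diameter $1/C_0$ of a cell of height $0$. Put $n=C_0m$ and
$$g_i(x)=\mathbf 1\big[(\phi_N)_i(x/C_0,0)>1/2\big].$$
This is a valid input, because $\phi_N$ sends each cell $e$ into $\sigma(e)$. On a solution cube, scaled by $1/C_0$, at least $k$ coordinates of $\phi_N$ lie strictly between $0$ and $1$. By (C₁), any cell of height $0$ containing this scaled cube is singular.

### 4.6 A Game on the Tower

For $k-1\le j\le N$, consider the following game. Alice draws $t$ and $\phi_j$. Bob names cells of $W$ and pays $2^{(k-1)h(e)}$ for the cell $e$. If $e$ meets $A_t$, the game ends. Otherwise Alice reveals $\phi_j$ on $e\cap W^{(j)}$.

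Let $T_j$ be the least expected cost of a strategy that always ends the game. By averaging, random coins do not help Bob.

An algorithm for $g$ gives a strategy in game $N$. For each query, and finally for the output, Bob names the corresponding cell of height $0$ at cost $1$. The algorithm thus makes at least $T_N-1$ expected queries. Theorem 2 now follows from the next two lemmas.

**Lemma 5.** *For $k\le j\le N$ we have $T_{j-1}\le CT_j$, except that for $j=k=3$ we have $T_2\le CLT_3$.*

*Proof.* While playing game $j-1$, Bob simulates an optimal strategy for game $j$. He draws the variables $\omega,\xi,\lambda,\tau$ of stage $j$ himself. He draws entries on all cells, and will never use those on $A_t$.

When the simulated strategy asks for a cell $e$ of height $h$, Bob first names $e$. If the game continues, $e$ is disjoint from $A_t$. To answer, he needs $\kappa H_\omega$ on the $j$-cells $e'\subset e$, and $u$ on the $(j-1)$-cells $e''\subset e$. Naming any cell either ends the game or determines $\kappa$ inside that cell, since the defaults are known.

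To find $(\kappa H_\omega)(e')$, he names $(e')^p$ for each $p$ with $H_{\omega,p}e'\ne0$.

He computes $u(e'')$ only once, when it is first needed. The quantity $(\kappa G_\omega)(e'')$ is a sum over $p$. Its $p$th term is determined by naming $(e'')^p$, and is bounded by the known number $\beta_p=C\|G_{\omega,p}e''\|$. Bob adds these terms in increasing order to $(\xi+\delta\lambda)(e'')$. He stops before term $p$ if every coordinate of the current sum is farther than $\sum_{p'\ge p}\beta_{p'}$ from the integers, because the floor is then known.

The value $\xi(e'')$ has not affected any earlier answer. It has bounded density and bounded support. So, conditionally on $t,\phi_{j-1},\omega,\lambda,\tau$ and the past, Bob names $(e'')^p$ with probability at most $C\sum_{p'\ge p}\beta_{p'}$. The expected cost of $u(e'')$ is at most $C\sum_p2^{(k-1)p}\beta_p$.

The conditional expected cost of answering $e$ is therefore at most
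$$\Gamma_\omega(e)=2^{(k-1)h}+C\sum_p2^{(k-1)p}\Big(\sum_{e'}\|H_{\omega,p}e'\|+\sum_{e''}\|G_{\omega,p}e''\|\Big).$$
If the coefficient groups are finite, then $u=\tau$ and the terms containing $G$ are omitted. By (B₂) and (1),
$$\mathbb E_\omega\Gamma_\omega(e)\le C2^{(k-1)h}\sum_{\ell=0}^L\big(2^{(k-1-j)\ell}+2^{(k-j)\ell}\big),$$
where the second summand comes from $G$. The sum is bounded if $j>k$. It is also bounded if $j=k\ge4$, since the groups are then finite and the second summand is absent. If $j=k=3$, it is $O(L)$.

Bob answers an initial segment of the queries that the strategy makes in game $j$. The full sequence is a function of $(t,\phi_j)$, so it is independent of $\omega$ by Lemma 4(c). We may therefore replace $\Gamma_\omega(e)$ by its mean when summing over that sequence. □

**Lemma 6.** *We have $T_{k-1}=\Omega(m^{k-1}/L_{k-1}^2)$.*

*Proof.* Let $j=k-1$, and fix an optimal deterministic strategy that never repeats a cell. The earlier stages are deterministic, so the cocycle of stage $j$ depends only on $t$. Call it $\kappa_t$.

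Let $\kappa^*$ be the obstruction cochain of the map on $W^{(j)}$ built entirely from defaults. The cochains $\kappa_t$ and $\kappa^*$ are bounded, and they agree on every cell disjoint from $A_t$.

*Records.* Fix $\omega$, and fix $\lambda$ and $\tau$ as drawn on all cells. Attach a *record* to each query $e$. If $e$ meets $A_t$, the record is $t$. Otherwise it consists of:

- the values of $\kappa_tH_\omega$ on the $j$-cells of $e$;
- the values of $\kappa_tG_\omega+\xi$ on those $(j-1)$-cells of $e$ that lie in no earlier query.

After the game ends, records are empty. The records determine Alice's answers, and hence the next query, in a way that does not depend on $t$.

Let $t\ne t'$. Let $q$ and $q'$ be the densities of the first $s$ records under $t$ and $t'$, using counting measure for the discrete entries. Put
$$\Psi_s=\int\frac{qq'}{q+q'}.$$
Then $\Psi_0=1/2$. Once $s$ exceeds the number of cells, the records contain $t$ or $t'$, and $\Psi_s=0$.

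*One step.* For numbers $q,q'>0$ and probability densities $a,a'$, direct expansion gives
$$\frac{qq'}{q+q'}-\int\frac{qa\,q'a'}{qa+q'a'}=\Big(\frac{qq'}{q+q'}\Big)^2\int\frac{(a-a')^2}{qa+q'a'}\le\min(q,q')\,\Delta,\tag{7}$$
where
$$\Delta=\int\frac{(a-a')^2}{a+a'}\le\min\Big\{2,\ 2\int(\sqrt a-\sqrt{a'})^2\Big\}.$$
We apply this to the two conditional densities of the next record. Let the next query be $e$, and let $\chi_p(t)$ indicate that $e^p$ meets $A_t$. With $e'$ and $e''$ ranging as in Lemma 5, define
$$w(e,t,\omega)=\mathbf 1[e\cap A_t\ne\emptyset]+\sum_{e',p}\chi_p(t)\|H_{\omega,p}e'\|+\sum_{e''}\Big(\sum_p\chi_p(t)\|G_{\omega,p}e''\|\Big)^2.$$
We claim that
$$\Delta\le C\big(w(e,t,\omega)+w(e,t',\omega)\big).\tag{8}$$

The first two terms of $w$ are integers. If either is nonzero for $t$ or $t'$, then (8) follows from $\Delta\le2$. Otherwise both games continue, and the discrete entries of both records equal those of $\kappa^*H_\omega$. The continuous entries are translates of one density in bounded dimension. Its square root is Lipschitz and has bounded support, so $\Delta$ is at most $C$ times the squared length of the relative shift. Comparing both $\kappa_tG_\omega$ and $\kappa_{t'}G_\omega$ with $\kappa^*G_\omega$ bounds this squared length by a constant times the third terms. This proves (8).

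*Summation.* In (7), bound $\min(q,q')$ by $q$ where it multiplies $w(e,t',\omega)$, and by $q'$ where it multiplies $w(e,t,\omega)$. Sum over the steps. Then average over $\omega,\lambda,\tau$ and over independent $t,t'$, which differ with probability at least $1/2$. By symmetry,
$$\frac14\le C\,\mathbb E\sum_{e\text{ queried under }t}w(e,t',\omega).\tag{9}$$

By Lemma 4(c), the queries made under $t$ are independent of the pair $(t',\omega)$. So it remains to average $w(e,t',\omega)$ for a fixed cell $e$ of height $h$.

By (3), the first term has mean at most $C(2^h/m)^k$. By (B₂) and (3), the second has mean at most
$$C\sum_p2^{-(k-1)(p-h)}(2^p/m)^k\le C(2^h/m)^{k-1}.$$
By (2), (3) and Minkowski's inequality, the third has mean at most
$$CL_j^2\Big(\sum_p2^{-(k-1)(p-h)/2}(2^p/m)^{k/2}\Big)^2\le CL_j^2(2^h/m)^{k-1}.$$
Thus the mean of $w$ is at most $CL_j^2/m^{k-1}$ times the cost of $e$. Substituting in (9) proves the lemma. □

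Lemmas 5 and 6 give $T_N=\Omega(m^{k-1})$ for $k\ge4$, and $T_N=\Omega(m^2/L^3)$ for $k=3$. This completes the proofs of Theorems 2 and 1.

## 5. APPLICATIONS

### 5.1 Sperner Colorings and Higher Obstructions

Consider the points of the standard $N$-simplex whose coordinates are multiples of $1/n$. A *Sperner coloring* gives each such point $z$ a color $i$ with $z_i>0$.

**Corollary 1.** *Fix $N\ge k\ge2$. Finding $k+1$ differently colored points at pairwise distance at most $1/n$ in a Sperner coloring requires $\Omega(b_k(n))$ randomized queries.*

*Proof.* Let $X=\{x\in[0,1]^{N+1}:|x|=1\}$. Let $Y_\sigma$ consist of the sets of at most $k$ coordinates, none of which vanishes identically on $\sigma$. Each $|Y_\sigma|$ is the $(k-1)$-skeleton of a simplex and so is $(k-2)$-connected. Extending face by face gives a carried map $F$ on $X^{(k-1)}$.

Construct $\Phi$ from an input to $\mathbf{SC}^{N+1,k}$ of size $\lfloor cn\rfloor$. Color $z$ by $\operatorname{lab}(\Phi(z/|z|))$ when this is defined, and by its first positive coordinate otherwise. This is a Sperner coloring, because $\Phi$ preserves faces.

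Every value of $F$ has support of size at most $k$. For a small constant $c$, Lemma 1(b) therefore shows that any $k+1$ nearby points with different colors include one to which (A₂) applies. □

An ordinary Sperner algorithm on one $k$-face uses $O(n^{k-1})$ queries [6, 8], so the exponent is exact. For three colors, the bound $n^{\Omega(1/N)}$ of [9] becomes $\Omega(n/\log^2n)$ in each fixed dimension.

Theorem 1 also covers lemmas based on higher homotopy groups, such as those studied by Musin [14]. Let $X=[0,a]^d$ with $a$ an integer, and let $Y$ be a finite simplicial complex. Label the lattice points of $\partial X$ by vertices of $Y$ so that each boundary face receives a simplex. Suppose that the interpolated map $\partial X\to|Y|$ is not null-homotopic. Permit only the received simplex and its subsets on each boundary face, and permit all of $Y$ elsewhere.

There is no carried map on $X$. Radial projection to $\partial X$ from the center of a $d$-dimensional face gives one on $X^{(d-1)}$. Hence $k=d$. For the Hopf map $S^3\to S^2$, for instance, the deterministic and randomized complexities are both $\Theta(n^3)$.

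### 5.2 Approximate Fixed Points and Borsuk–Ulam Points

**Theorem 3.** *Fix $N\ge k\ge2$. Let $0<\epsilon\le1/6$, and let $n=\lceil M/\epsilon\rceil$ be sufficiently large. Each of the following problems can be solved with $O(n^{k-1})$ deterministic evaluations and requires $\Omega(b_k(n))$ randomized evaluations.*

*(a) Given $\mathcal F:[0,1]^N\to[0,1]^N$ such that $f(x)=\mathcal F(x)-x$ is $M$-Lipschitz, find $x$ with $|f_i(x)|\le\epsilon$ for at least $k$ indices $i$.*

*(b) Given an odd $M$-Lipschitz map $f$ from the sphere $X=\partial[-1,1]^{N+1}$ to $\mathbb R^k$, find $x$ with $|f(x)|\le\epsilon$.*

*Proof.* (a) For the upper bound, define $g_i(x)=\mathbf 1[f_i(x/n)<0]$, except that $g_i(x)=1$ when $x_i=n$. If $g_i$ is nonconstant on a unit cube, then $f_i$ vanishes somewhere on the corresponding cell, so $|f_i|\le\epsilon$ throughout that cell. Apply the algorithm of Section 3.2.

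For the lower bound, construct $\Phi$ with $m=\lfloor M/(12N\epsilon)\rfloor$. Let $\hat x_i$ be $3x_i-1$ truncated to $[0,1]$, and put
$$f_i(x)=2\epsilon\,(1-2\Phi_i(\hat x)).$$
This map is $M$-Lipschitz. Each $|f_i|$ is at most $1/3$, and $f_i$ points inward when $x_i\notin[1/3,2/3]$. So $x+f(x)$ lies in the cube. If $|f_i(x)|\le\epsilon$, then $\Phi_i(\hat x)$ is not an integer, and (A₂) applies.

(b) For the upper bound, restrict to an equator so that $N=k$. Label each grid point by the signed index of a largest coordinate of $f$ in absolute value, breaking ties so that the labelling is odd. Forbid opposite labels in a cell.

Query the grid points of $X^{(k-1)}$. Suppose that there is no violation and that no $k$-face is blocked. Complete one face in each antipodal pair, and extend the labelling oddly to the other. Reading the labels as vectors $\pm e^i$ and interpolating gives an odd map to $\mathbb R^k\setminus\{0\}$, contrary to the Borsuk–Ulam theorem. So the recursion of Section 3.2 finds points $x,x'$ of one cell with opposite labels. They satisfy $|f(x)|+|f(x')|\le M/n\le\epsilon$.

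For the lower bound, choose a generic linear map $B:\mathbb R^{N+1}\to\mathbb R^k$. It is injective on the linear span of each face of $X^{(k-1)}$, since that span has dimension at most $k$. Rescale $B$ so that $|Bx|\ge2$ on $X^{(k-1)}$.

Construct $\Phi$ in dimension $N+1$. It is odd because it commutes with the coordinate reflections. Hence $f=\epsilon B\Phi$ is odd, and it is $M$-Lipschitz for a suitable $m=\Theta(M/\epsilon)$. If $|f(x)|\le\epsilon$, then $\Phi(x)\notin X^{(k-1)}$, and (A₂) applies. □

## 6. CONCLUSION AND REMARKS

For every fixed rule in the sense of Definition 2 that forces a violation, one method attains the optimal query exponent: pass to the lowest skeleton that carries an obstruction and divide it as Chen and Deng divide the cube. The exponent is always an integer, and neither randomization nor spare dimensions lower it.

We have not removed the logarithmic gaps for $k=2$ and $k=3$. For $k=2$ the gap comes from the predictability of the random path. For $k=3$ it comes from the borderline sum in (2) and from the infinite group $\pi_3(S^2)$.

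Our constants arise from finiteness arguments, so the results say nothing about dimensions that grow with $n$. The algorithm is efficient in queries only, since its test for a blocked box is exhaustive. The quantum query complexity of a general rule is also left open.
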